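# Partitioning Connected Bounded-Degree Networks into Two Large Blocks with Polylogarithmic Stretch

Claude

*Autonomous unpublished manuscript*

**ABSTRACT** Block-structured methods for subgraph detection cut a large network into blocks and search for a subgraph that is connected within each block. A subgraph that is connected in the network may fall apart inside a block, and rejoining its pieces there may take far more nodes than it has. We ask whether the blocks can be chosen to prevent this for all connected subgraphs at once. The cost is governed by the *stretch* of a block, the largest factor by which a distance grows when paths must stay in the block. We prove that every connected graph with $N\ge2$ nodes and maximum degree $\Delta$ can be split in polynomial time into two blocks, each with at least $N/(5\Delta)$ nodes and stretch $O(\log^5N)$. The size guarantee is optimal up to the factor 5, and on some 6-regular graphs two blocks of linear size force stretch $\Omega(\log N)$. Recursion gives $K$ blocks of comparable size whose stretch is polylogarithmic when $K$ and $\Delta$ are fixed. Small cuts conflict with this goal: on some bounded-degree graphs, every balanced split with a minimum cut has stretch $\Omega(\sqrt N)$.

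**INDEX TERMS** Subgraph detection, network of networks, graph partitioning, metric distortion.

## I. INTRODUCTION

Many detection tasks look for a small connected set of nodes with unusual attributes, such as a congested area of a road map. To scale up this search, Jie et al. [1] treat one large network as a *network of networks*. They divide it into blocks $V^1,\dots,V^K$ with METIS [2] and require the nodes detected in block $k$ to form a connected subgraph of that block with at most $s_k$ nodes. The blocks can then be processed in parallel.

This step changes which patterns can be detected. A connected set may leave a block and enter it again. The two visits are close in the network, but they may be far apart in the block, and then no small feasible set contains both. The analysis in [1] takes the blocks as given and assumes a feasible target. We study the question that comes before it:

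> Can a network be cut into large blocks so that, for every connected set $S$, the part of $S$ in each block lies in a connected subgraph of that block that is not much larger than $S$?

Equivalently, every block should nearly preserve the distances between its own nodes. One block can be improved by giving it the short paths it lacks. Those paths are taken from another block, which then needs repairs of its own, possibly at other scales. The main task is to show that this chain reaction stops while both blocks are still large.

Our contributions are as follows.

- **A partition theorem.** Every connected graph of maximum degree $\Delta$ splits into two blocks with at least $N/(5\Delta)$ nodes each and stretch $O(\log^5N)$. No growth, planarity or expansion condition is needed. The only earlier general bound that we know is proportional to the diameter, which can be linear in $N$.
- **More blocks.** We obtain $K$ blocks whose sizes differ by a factor of at most $5\Delta$ and whose stretch is $(\log N)^{O(\Delta\log K)}$.
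- **Two lower bounds.** For blocks of linear size, logarithmic stretch is unavoidable in the worst case, and minimizing the cut can force stretch of order $\sqrt N$.

The results are asymptotic, their constants are large, and we report no experiments.

Section II reviews earlier work and Section III formalizes the problem. Section IV gives the algorithm and the theorems, Section V applies them to detection, and Section VI concludes. The proofs are in the appendices.

## II. RELATED WORK

### A. BLOCK-STRUCTURED SUBGRAPH DETECTION

Hegde, Indyk and Schmidt [3] gave nearly linear time approximate projections onto connected subgraphs. Jie et al. [1] apply them to each block separately. These projections search within a given graph, so they cannot use a connection that the partition has removed.

### B. CONNECTED AND CONVEX PARTITIONS

A $K$-connected graph can be partitioned into $K$ connected parts of prescribed sizes [4], [5], and further balance constraints are studied in [6]. These results do not control distances inside the parts. Convex cuts [7] preserve distances exactly, but many graphs have none. Deleting a suitable edge from a breadth-first search tree gives two large connected blocks whose diameters are at most twice that of the graph. This is the general bound mentioned above.

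### C. METRIC DECOMPOSITIONS

Low-diameter decompositions [8], [9] bound the diameters of clusters. Scattering partitions [10] and low-distortion clusterings [11] control how short paths pass from one cluster to another. None of these guarantees prevents two nearby nodes of a cluster from being far apart within it.

The closest result we know is due to Rajala [12]. In a *doubling* quasiconvex metric space, every bounded domain can be approximated by uniform domains, which have bounded stretch. That theorem concerns a single set. We control a set and its complement together, keep both large, and assume no doubling.

We borrow several tools. Ball growing is from Awerbuch [8], and cones are from Elkin, Emek, Spielman and Teng [9]. Our edge lengths are a discrete form of the quasihyperbolic metric [13]. The rule that adds a missing short path comes from the greedy spanner [14]. To our knowledge, the two-sided repair and its analysis in Lemma 4 are new.

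## III. PROBLEM FORMULATION

Let $G=(V,E)$ be a connected simple graph with $N\ge2$ nodes and maximum degree at most $\Delta$, where $\Delta\ge2$. Write $d$ for the distance in $G$ and $d_X$ for the distance in the induced subgraph $G[X]$. The **stretch** of a block $X\subseteq V$ is

$$\operatorname{str}(X)=\max_{u\ne v\in X}\frac{d_X(u,v)}{d(u,v)}.$$

It is infinite if $G[X]$ is disconnected, and we set it to 1 for a single node.

Following [1], let $\mathbb M(X,s)$ be the family of connected subsets of $X$ with at most $s$ nodes, including the empty set. The **inflation** $\operatorname{infl}(X)$ is the least $c\ge1$ such that, for every connected $S\subseteq V$, some member of $\mathbb M(X,c|S|)$ contains $S\cap X$. It is the factor by which the budget of a block must grow so that no connected pattern is lost. Lemma 1 shows that

$$\tfrac12\operatorname{str}(X)\le\operatorname{infl}(X)\le2\operatorname{str}(X).\tag{1}$$

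We therefore seek a partition into large blocks of small stretch.

## IV. METHODOLOGY

### A. PRELIMINARIES

We use the parameters

$$L=\lceil\log_2N\rceil+1,\qquad \theta=\frac1{600L},\qquad \varepsilon=\frac\theta L,$$

$$M=\frac{100L^2}{\varepsilon},\qquad D=4ML,\qquad \lambda_j=\frac{2^{-j}\varepsilon}{100L}\quad(j\ge0).$$

Thus $D=240000L^5$. Note that $L\ge2$ and $L\ge1+\ln N\ge\ln(2N)$.

#### 1) A LOGARITHMIC METRIC

Let $o$ be a node minimizing $\sum_yd(o,y)$. Put $f(v)=d(o,v)$, and let $T_o$ be a breadth-first search tree rooted at $o$. Give each edge $uv$ the length

$$\ell(uv)=\frac1{\max\{f(u),f(v)\}}\in[1/N,1].$$

From now on, *length* refers to $\ell$. Write $\rho$ and $\rho_X$ for the resulting distances in $G$ and $G[X]$. Then

$$h(v):=\rho(o,v)=\sum_{t=1}^{f(v)}\frac1t\le L,$$

so all $\rho$-distances are at most $2L$.

#### 2) SLACK AND CONES

For a root $a$ and a walk $P$ from $x$ to $y$, the **$a$-slack** of $P$ is

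$$\sigma_a(P)=\ell(P)+\rho(a,x)-\rho(a,y).$$

Slack is nonnegative, is at most $2\ell(P)$, and adds under concatenation. A path that descends $T_o$ has $o$-slack zero.

Let $\sigma_a(x,y)$ be the slack of a $\rho$-shortest path from $x$ to $y$. It satisfies the triangle inequality. Define the **cone**

$$C_a(x,r)=\{y:\sigma_a(x,y)\le r\}.$$

A $\rho$-shortest path from $x$ to a node of this cone stays in the cone.

#### 3) GAPS AND SOFT VOLUMES

Given a partition $(A,B)$, a **gap** is a simple path with at least two edges and length at most $\lambda_0$ whose ends lie in one block and whose interior lies in the other. A gap $P$ with ends $u,v$ in block $X$ is **bad** if

$$\rho_X(u,v)>D\,\ell(P).$$

It has **class** $j$ if $\lambda_{j+1}<\ell(P)\le\lambda_j$. Since $\ell(P)\ge2/N$, at most $L$ classes occur.

The **soft volume** of $X$ around $v\in X$ at scale $j$ is

$$\mu_j(X,v)=\sum_{z\in X}\exp\Big(-\frac{\rho_X(v,z)}{M\lambda_j}\Big).$$

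It lies in $[1,N]$ and does not decrease when $X$ grows.

### B. THE PARTITION ALGORITHM

Algorithm 1 builds a large seed $B_0$ whose slight enlargements still miss many nodes. Algorithm 2 then removes all bad gaps.

**Algorithm 1: Partition**

1. Among nodes $p$ and integers $i\ge0$ with $|C_o(p,i\theta)|\ge N/10$, choose a pair maximizing $h(p)-i/32$.
2. If $|C_o(p,(i+1)\theta)|\le N/2$, set $\eta=i\theta$. Otherwise set $\eta=(i+1)\theta$.
3. Set $W_0=C_o(p,\eta)$, $W=C_o(p,\eta+\theta)$ and $B_0=V\setminus W$.
4. If $p\ne o$, let $Y$ consist of the nodes whose $T_o$-path from $o$ avoids $\{z:\rho(p,z)\le1/8\}$. If $p=o$, let $Y$ be a largest subtree of $T_o$ rooted at a child of $o$.
5. While $|B_0|<N/(5\Delta)$:
   - Choose $x\in Y\setminus B_0$ with $f(x)$ smallest.
   - Choose the least $r\in\{0,\varepsilon,2\varepsilon,\dots\}$ with $|C_p(x,r+\varepsilon)\setminus B_0|\le2|C_p(x,r)\setminus B_0|$.
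   - Add $C_p(x,r)$ to $B_0$.
6. Return $\mathrm{Repair}(p,B_0)$.

**Algorithm 2: Repair$(p,B_0)$**

Let $T_p$ be a $\rho$-shortest-path tree rooted at $p$. Start from $B=B_0$ and $A=V\setminus B_0$. Apply the following moves in any order until none applies, and return $(A,B)$.

- **Drop.** If a node of $A$ has its $T_p$-parent in $B$, move that node to $B$.
- **Close.** If a bad gap has its ends in $B$, move its interior to $B$.
- **Trim.** If a bad gap of class $j$ has its ends $u,v$ in $A$, move to $B$ one end $y$ satisfying $\mu_j(A,y)\le1.01\min\{\mu_j(A,u),\mu_j(A,v)\}$.

Every move enlarges $B$, so the repair terminates. It cannot spread far, for the following reason. A Close move joins two distant parts of $B$, which multiplies the local volume of $B$. A Trim move follows the lighter of two distant parts of $A$, which divides the local volume of $A$. Both increase the ratio of the two volumes, and that ratio always lies between $1/N$ and $N$.

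### C. THEORETICAL ANALYSIS

**Theorem 1.** *For every connected graph with $N\ge2$ nodes and maximum degree at most $\Delta$, Algorithm 1 runs in deterministic polynomial time and returns a partition $(A,B)$ with*

$$|A|,|B|\ge\frac N{5\Delta},\qquad \operatorname{str}(A),\operatorname{str}(B)\le24D=O(\log^5N).$$

*Proof:* See Appendix B. □

*Remark 1:* Consider $\Delta$ equal paths joined at a center. A connected block that avoids the center has fewer than $N/\Delta$ nodes. The size guarantee is therefore optimal up to the factor 5.

**Theorem 2.** *Under the same assumptions, for $2\le K\le N$ one can find in polynomial time a partition into $K$ blocks, each with between $N/(5\Delta K)$ and $5\Delta N/K$ nodes and with stretch at most*

$$D_K:=(24D)^{1+5\Delta\ln K}.$$

*Proof:* See Appendix C. □

*Remark 2:* For fixed $\Delta$, the bound $D_K$ is polylogarithmic when $K$ is fixed. It is $N^{o(1)}$ when $\log K=o(\log N/\log\log N)$.

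**Theorem 3.** *For infinitely many $N$ there is a connected 6-regular graph on $N$ nodes in which every nonempty set $X$ with $|X|\le N/2$ satisfies*

$$\operatorname{str}(X)\ge\frac{\log_5N}{3\log_5(N/|X|)+9}-1.$$

*In particular, every split into two blocks of linear size has a block of stretch $\Omega(\log N)$.*

*Proof:* See Appendix D. □

**Theorem 4.** *Fix $\beta\in(0,1/3]$, and call a partition into two blocks balanced if each has at least $\beta N$ nodes. For infinitely many $N$ there is a connected graph on $N$ nodes, of maximum degree 8, such that:*

1. *some balanced partition cuts only 4 edges;*
2. *every balanced partition that cuts $k$ edges has a block of stretch $\Omega_\beta(\sqrt N/k)$.*

*Proof:* See Appendix E. □

*Remark 3:* On these graphs every balanced minimum cut has stretch $\Omega(\sqrt N)$, and polylogarithmic stretch requires cutting $N^{1/2-o(1)}$ edges. A partitioner that minimizes the cut cannot guarantee the conclusion of Theorem 1, even if it solves its own problem exactly.

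## V. EXAMPLE APPLICATION

Take the blocks $V^1,\dots,V^K$ of Theorem 2. By (1), every connected set $S$ with at most $s$ nodes satisfies

$$S\subseteq T_1\cup\dots\cup T_K\quad\text{for some }T_k\in\mathbb M(V^k,2D_Ks).$$

The partition depends only on the graph, so it serves all attribute vectors and all values of $s$.

The score used in [1] is the elevated mean scan statistic $\mathrm{EMS}(S)=\sum_{v\in S}w_v/\sqrt{|S|}$. If the attributes $w_v$ are nonnegative, taking $s=|S|$ gives

$$\mathrm{EMS}(T_1\cup\dots\cup T_K)\ge\frac{\mathrm{EMS}(S)}{\sqrt{2KD_K}}.$$

For fixed $K$ and $\Delta$, the block model with these budgets therefore loses at most a polylogarithmic factor of the best connected score. This statement concerns what the model can represent. An optimizer must still meet its own convergence conditions at the enlarged budgets.

## VI. CONCLUSIONS AND FUTURE WORK

Every connected bounded-degree network splits into two blocks of linear size that both preserve distances up to a polylogarithmic factor. The best possible worst-case factor lies between $\Omega(\log N)$ and $O(\log^5N)$, and we have not determined its exponent. We also do not know whether one polylogarithmic bound holds for all $K$, or whether such partitions can be found in nearly linear time.

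## APPENDIX A: LEMMAS

**Lemma 1.** *Inequality (1) holds.*

*Proof:* Let $S$ be a connected set that meets $X$, and suppose that $\operatorname{str}(X)$ is finite. Take a closed walk with $2(|S|-1)$ edges that starts in $X$ and visits all of $S$. Replace each portion between consecutive visits to $X$ by a shortest path in $G[X]$. The new walk lies in $X$, covers $S\cap X$, and has at most $2\operatorname{str}(X)|S|$ nodes.

Conversely, let $S$ be a shortest path between distinct $u,v\in X$. Then $|S|\le2d(u,v)$, so $d_X(u,v)\le2\operatorname{infl}(X)\,d(u,v)$. □

**Lemma 2.**

- (a) *A walk from $u$ of length $\lambda\le1/2$ has at most $2\lambda f(u)$ edges.*
- (b) *If $0<d(u,v)\le f(u)/2$, then $\rho(u,v)\le2d(u,v)/f(u)$.*
- (c) *A walk that ends at $y$ and has $o$-slack at most $1/2$ has at most $3f(y)$ edges.*

*Proof:* (a) If the walk has $m\ge1$ edges, each has length at least $1/(f(u)+m)$. Hence $m(1-\lambda)\le\lambda f(u)$.

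(b) Every node of a $d$-shortest path from $u$ to $v$ has $f\ge f(u)/2$.

(c) Let $F$ be the maximum of $f$ on the walk, and let $k$ be the number of steps that do not increase $f$. Each such step has $o$-slack at least $1/F$, so $k\le F/2$. Also $F\le f(y)+k$, and therefore $k\le f(y)$. At most $f(y)+k$ steps increase $f$, so there are at most $3f(y)$ steps in total. □

**Lemma 3.**

- (a) *If a path of length $\lambda$ in $G[X]$ joins $x$ and $y$, then $\mu_j(X,x)\ge e^{-\lambda/(M\lambda_j)}\mu_j(X,y)$ for every $j$.*
- (b) *If $P$ is a bad gap of class $j$ with ends $u,v$ in block $X$, then every $w\in P$ satisfies*

$$\mu_j(X\cup P,w)\ge\tfrac32e^{-1/M}\min\{\mu_j(X,u),\mu_j(X,v)\}.$$

*Proof:* Part (a) follows from the triangle inequality.

For (b), let $\alpha_z$ and $\alpha'_z$ be the terms of $z\in X$ in $\mu_j(X,u)$ and $\mu_j(X,v)$. Since $\rho_X(u,v)>D\lambda_j/2$, the node $z$ is at $\rho_X$-distance more than $D\lambda_j/4$ from $u$ or from $v$. Thus

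$$\min\{\alpha_z,\alpha'_z\}\le e^{-D/(4M)}=e^{-L}\le\frac1{2N}.$$

The node $w$ reaches both ends along $P$ within length $\lambda_j$. Hence

$$\mu_j(X\cup P,w)\ge e^{-1/M}\sum_{z\in X}\max\{\alpha_z,\alpha'_z\}\ge e^{-1/M}\Big(\mu_j(X,u)+\mu_j(X,v)-\frac12\Big).$$

Both soft volumes are at least 1, which gives the claim. □

**Lemma 4.** *For any $p$ and $B_0$, the output $(A,B)$ of Algorithm 2 has the following properties.*

- (a) *For every $y\in A$, the $T_p$-path from $p$ to $y$ lies in $A$.*
- (b) *Every $y\in B$ is reached from $B_0$ by a walk in $B$ of $p$-slack at most $\varepsilon$.*
- (c) *If $u,v$ lie in the same block $X$ and $\rho(u,v)\le\lambda_0$, then $\rho_X(u,v)\le D\rho(u,v)$.*

*Proof:* Part (a) holds because no Drop move applies. For (c), cut a $\rho$-shortest path at its visits to $X$. Each piece is an edge of $G[X]$ or a gap, and no gap is bad.

We now prove (b). Regard initialization as a first move that transfers $B_0$ from $A=V$ to $B=\emptyset$. For a node $y$ of the final $B$, let $A_y$ be the block $A$ just before $y$ moved, and let $B_y$ be the block $B$ just after. Define

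$$a_j(y)=\mu_j(A_y,y),\qquad b_j(y)=\mu_j(B_y,y),\qquad \varphi_j(y)=\ln\frac{b_j(y)}{a_j(y)}\in[-L,L].$$

*Predecessors.* Give each $y\in B\setminus B_0$ a predecessor $x$ that moved strictly earlier, together with a path $Q$ from $x$ to $y$.

- For a Drop move, $x$ is the parent of $y$ and $Q$ is the tree edge.
- For a Close move of class $j$, $x$ is an end of the gap with the smaller value of $\mu_j(B,\cdot)$ just before the move. The path $Q$ follows the gap.
- For a Trim move, $x$ is an interior node of the gap that moved earliest. The path $Q$ follows the gap.

In all three cases $Q\subseteq A_x\cap B_y$. Moreover $A_y\subseteq A_x$ and $B_x\subseteq B_y$. By Lemma 3(a) and monotonicity, for every $j$,

$$a_j(x)\ge e^{-\ell(Q)/(M\lambda_j)}a_j(y),\qquad b_j(y)\ge e^{-\ell(Q)/(M\lambda_j)}b_j(x).\tag{2}$$

Consequently,

$$\varphi_j(y)-\varphi_j(x)\ge-\frac{2\ell(Q)}{M\lambda_j}.\tag{3}$$

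*The gain at the scale of the move.* Suppose that $y$ moved because of a gap $P$ of class $j$, so that $\ell(Q)\le\lambda_j$.

For a Close move, apply Lemma 3(b) to the block $B$ just before the move, which contains $B_x$. This gives

$$b_j(y)\ge\tfrac32e^{-1/M}b_j(x).$$

For a Trim move, the choice of $x$ ensures that $A_y\cup P\subseteq A_x$. Lemma 3(b) and the rule for choosing $y$ give

$$a_j(x)\ge\tfrac{1.5}{1.01}e^{-1/M}a_j(y).$$

In either case, combine this estimate with the inequality in (2) for the other block. Since $M\ge400$,

$$\varphi_j(y)-\varphi_j(x)\ge\ln\frac{1.5}{1.01}-\frac2M\ge\frac13.\tag{4}$$

*Summing along a chain.* Follow predecessors from $y$ back to $B_0$ and concatenate their paths. This gives a walk in $B$ from $B_0$ to $y$. Let $\Lambda$ be its length, let $\Gamma$ be the total length of its Close and Trim steps, and let $n_j$ be the number of those steps of class $j$.

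Summing (4) over the steps of class $j$ and (3) over all other steps gives

$$2L\ge\frac{n_j}3-\frac{2\Lambda}{M\lambda_j},\qquad\text{so}\qquad n_j\lambda_j\le6L\lambda_j+\frac{6\Lambda}M.$$

At most $L$ classes occur, and hence

$$\Gamma\le12L\lambda_0+\frac{6L\Lambda}M.$$

Drop steps have $p$-slack zero, so the walk has $p$-slack at most $2\Gamma$. All $\rho$-distances are at most $2L$, and thus $\Lambda\le2\Gamma+2L$. Substituting the parameters gives

$$\Gamma\le0.12\varepsilon+0.12\varepsilon+0.12\Gamma.$$

It follows that $2\Gamma\le\varepsilon$. □

**Lemma 5.** *The set $Y$ in Algorithm 1 is a subtree of $T_o$ with at least $N/(2\Delta)$ nodes, and $\rho(p,x)>1/8$ for all $x\in Y$.*

*Proof:* If $p=o$, then $|Y|\ge(N-1)/\Delta$, and $\rho(o,x)\ge1$ on $Y$.

Suppose that $p\ne o$. By construction, $Y$ is a subtree containing $o$ and satisfies the distance condition. If $y\notin Y$, its tree path contains a node $z$ with $\rho(p,z)\le1/8$. Lemma 2(a) gives $d(p,z)\le f(p)/4$, so $f(z)\ge3f(p)/4$ and

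$$d(p,y)\le d(p,z)+f(y)-f(z)\le f(y)-f(p)/2.$$

For $y\in Y$ we have $d(p,y)\le f(y)+f(p)$. By the choice of $o$,

$$0\le\sum_y\big(d(p,y)-f(y)\big)\le f(p)\Big(|Y|-\frac{N-|Y|}2\Big).$$

Hence $|Y|\ge N/3\ge N/(2\Delta)$. □

## APPENDIX B: PROOF OF THEOREM 1

*Proof:* We show that the algorithm is well defined, bound the block sizes, connect each block to a root, and then bound the stretch.

**Step 1: The algorithm is well defined.** The pair $(o,0)$ is feasible in Line 1 and has value zero. Hence the chosen pair has $i\le32L$, and

$$\eta+\theta\le(i+2)\theta\le\frac{33}{600}<\frac1{16}.\tag{5}$$

By Lemma 5, the set $Y\setminus B_0$ is nonempty whenever the loop runs. Each rejected radius more than doubles a count that lies in $[1,N]$. Every chosen radius therefore satisfies

$$r+\varepsilon\le L\varepsilon=\theta.\tag{6}$$

Each iteration and each repair move enlarges $B_0$ or $B$, so there are at most $N$ of them in total. All lengths are rational numbers with polynomially many bits. A bad gap can be found by computing a shortest gap for each pair of ends, and soft volumes are needed only to constant relative precision. The running time is thus polynomial.

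Put $q(v)=\sigma_o(p,v)=\rho(p,v)+h(p)-h(v)$. Then $W_0=\{q\le\eta\}$ and $W=\{q\le\eta+\theta\}$. For every walk $P$ from $x$ to $y$, the definitions give

$$\sigma_o(P)=\sigma_p(P)+q(y)-q(x).\tag{7}$$

**Step 2: Both blocks are large.** The stopping rule gives $|B|\ge N/(5\Delta)$. To bound $|A|$, we count the nodes of $B\cap W_0$.

Let the loop run $m\ge0$ times, with centers $x_k$ and radii $r_k$. Let $B^{(k)}$ be the seed just before iteration $k$.

By Lemma 4(b), every $y\in B\cap W_0$ satisfies $\sigma_p(x,y)\le\varepsilon$ for some $x$ in the final seed. By (7), $q(x)\le q(y)+\varepsilon\le\eta+\theta$, so $x\in W$. Thus $x$ was added by the loop, and

$$B\cap W_0\subseteq\bigcup_{k=1}^mC_p(x_k,r_k+\varepsilon).\tag{8}$$

If $m=0$, then $|A|\ge|W_0|\ge N/10\ge N/(5\Delta)$.

Suppose that $m\ge1$. The first alternative of Line 2 would give $|V\setminus W|\ge N/2$, and the loop would not run. Therefore $\eta=(i+1)\theta$ and $|W_0|>N/2$.

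Assign each $y\in B\cap W_0$ to the first cone in (8) that contains it. If this is cone $k$, then $y\notin B^{(k)}$. The number of nodes assigned to cones with $k<m$ is therefore at most

$$\sum_{k<m}2\,\big|C_p(x_k,r_k)\setminus B^{(k)}\big|\le2|B^{(m)}|<\frac{2N}{5\Delta}\le\frac N5.$$

By (6) and (7), a node $y$ assigned to the last cone satisfies

$$\sigma_o(x_m,y)\le\theta+q(y)\le(i+2)\theta.$$

If there were at least $N/10$ such nodes, the pair $(x_m,i+2)$ would be feasible in Line 1. Maximality would then give $h(x_m)\le h(p)+1/16$. Since $x_m\in W$, inequality (5) would imply

$$\rho(p,x_m)=q(x_m)+h(x_m)-h(p)\le\frac18,$$

contradicting Lemma 5. Hence $|A|\ge N/2-N/5-N/10=N/5$.

**Step 3: Each block has a root.** We claim that each block contains a node from which all its nodes are reached by walks inside the block of $o$-slack at most $1/2$.

For $A$, take $p$. By Lemma 4(a), the $T_p$-path to $y\in A$ lies in $A$. Its $o$-slack is $q(y)$, which is less than $1/16$ because $A\subseteq W$.

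For $B$, take the top node $b$ of the subtree $Y$. Call a node an *anchor* if it lies outside $W$ or is one of the centers $x_k$. The $T_o$-path from $b$ to an anchor $x$ has $o$-slack zero, and it lies in $B$ for the following reasons.

- If $x\notin W$, then $p\ne o$, because $p=o$ gives $W=V$. So $b=o$. By (7), $q$ does not increase along a path that descends $T_o$. Every ancestor of $x$ therefore lies outside $W$ as well.
- If $x=x_k$, its proper ancestors in $Y$ have smaller values of $f$. They were already in the seed when $x_k$ was chosen.

Now let $y\in B$ be a node that is not an anchor, so that $y\in W$. Lemma 4(b) gives a walk in $B$ from a seed node to $y$. If that seed node is not an anchor, it lies in some cone $C_p(x_k,r_k)$, and we prepend a $\rho$-shortest path from $x_k$, which stays in the cone.

By (6), we obtain a walk in $B$ from an anchor to $y$ with $p$-slack at most $\theta$. By (5) and (7), its $o$-slack is at most $\theta+q(y)<1/2$. Prepending the tree path from $b$ proves the claim.

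**Step 4: The stretch is small.** Let $u\ne v$ lie in the same block $X$, with $f(u)\ge f(v)$.

If $d(u,v)\ge f(u)/(4D)$, pass through the root of $X$. Step 3 and Lemma 2(c) give

$$d_X(u,v)\le3f(u)+3f(v)\le24D\,d(u,v).$$

Otherwise, Lemma 2(b) gives

$$\rho(u,v)\le\frac{2d(u,v)}{f(u)}<\frac1{2D}\le\lambda_0.$$

By Lemma 4(c), a path in $G[X]$ joins $u$ to $v$ with length at most $2D\,d(u,v)/f(u)<1/2$. By Lemma 2(a), it has at most $4D\,d(u,v)$ edges. □

## APPENDIX C: PROOF OF THEOREM 2

*Proof:* Start with the single block $V$. Apply Theorem 1 to the subgraph induced by a largest block, and repeat until there are $K$ blocks. Every block is connected and has maximum degree at most $\Delta$. Every block that is split has more than $N/K\ge1$ nodes.

Put $\gamma=1/(5\Delta)$. A new block has at least $\gamma$ times the size of the block it came from, and the largest block size never increases. Any two final sizes are therefore within a factor $1/\gamma$ of each other. Their average is $N/K$, which gives the size bounds.

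A block produced by $t$ nested splits has at most $(1-\gamma)^tN$ nodes. It can be split again only if $t<\gamma^{-1}\ln K$. Each final block thus results from at most $1+5\Delta\ln K$ nested splits, and each split multiplies distances by at most $24D$. □

## APPENDIX D: PROOF OF THEOREM 3

*Proof:* Lubotzky, Phillips and Sarnak [15] construct infinitely many connected 6-regular graphs with girth $g\ge\frac23\log_5N$ and second largest adjacency eigenvalue at most $2\sqrt5$. For $|X|\le N/2$, the spectral bound on cuts shows that at least

$$(6-2\sqrt5)\,|X|\Big(1-\frac{|X|}N\Big)\ge\frac34|X|$$

edges leave $X$.

Let $t$ be the least integer with $\frac34|X|5^{t-1}>N$. Then $1\le t\le\log_5(N/|X|)+3$. It suffices to prove that $\operatorname{str}(X)\ge g/(2t)-1$, and we may assume that $g>2t$.

There are more than $N$ nonbacktracking walks with $t$ edges whose first edge leaves $X$. If one of them returns to $X$, stop it at its first return. Otherwise, two of them end at the same node. In that case, delete their longest common final segment and join what remains.

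Either way, we obtain a nonbacktracking walk with at most $2t$ edges, with ends $u,v\in X$ and a nonempty interior outside $X$. Since $g>2t$, this walk is a simple path. Together with any $u$–$v$ path in $G[X]$, it forms a cycle. Hence $d_X(u,v)\ge g-2t$, while $d(u,v)\le2t$. □

## APPENDIX E: PROOF OF THEOREM 4

*Proof:* Take two $m\times m$ grids with $m\ge3$. Identify the corners $(1,1)$ and $(m,m)$ of both grids to a single node $z$. The graph has $N=2m^2-3$ nodes and maximum degree 8. One grid without $z$ has $m^2-2\ge N/3$ nodes and is separated from the rest by 4 edges. This proves the first claim.

Consider a balanced partition that cuts $k$ edges. If $k\ge m$ or $2k^2\ge\beta N$, the second claim is trivial, because stretch is at least 1. Assume that neither holds.

Call a row or column *uncut* if it contains no cut edge. In each grid, all but at most $k$ rows and all but at most $k$ columns are uncut. Rows meet columns, so all uncut rows and columns of a grid lie in the same block, which we call *dominant* there. The other block has at most $k^2$ nodes in that grid.

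Since $2k^2<\beta N$, the two grids have different dominant blocks. Choose the grid whose dominant block $X$ does not contain $z$.

One of its first $k+1$ rows is uncut. Let $u$ be the first node of that row. One of its last $k+1$ rows is also uncut. Let $v$ be the last node of that row. Then $u,v\in X$, and both are within distance $k$ of $z$, so $d(u,v)\le2k$.

A path in $G[X]$ avoids $z$ and must therefore cross all $m$ columns of this grid. Thus $\operatorname{str}(X)\ge(m-1)/(2k)$. □
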